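# Lower bounds on the number of operator actions in the nD-systems approach to polynomial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The global minimum of a dominated polynomial $p$ of degree $2d$ in $n$ variables is an eigenvalue of a Stetter-Möller matrix $A_p^T$ of size $N=(2d-1)^n$. Bleylevens, Peeters and Hanzon compute the action of this matrix by an $n$D-system and pass it to an iterative eigenproblem solver. We determine how many actions are needed to approximate the eigenvector of the minimizer. We fix $d\ge2$, work in exact arithmetic, and consider solvers which use only this action, without preconditioning. For Krylov methods with a Gaussian starting vector we construct a polynomial whose error after $k\le N-2$ actions is at least $c(1-k/N)^2$ with probability $0.99$. The trivial bound of $N-1$ actions is therefore sharp. In a second construction the inverse spectral gap and the condition number of the eigenvector basis are polynomial in $n$. Block Krylov methods and deterministic black-box solvers still need $N/n^{O(1)}$ actions, and randomized black-box solvers need $\sqrt N/n^{O(1)}$. Finally we consider sums of independent, uniformly nondegenerate random univariate polynomials with a coupling of strength $(\log n)^{-2}$. There the number of Krylov steps needed for accuracy $e^{-n^2}$ is $e^{(s+o(1))n}$, with an explicit exponent $s$.

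*Key words:* global polynomial optimization, Stetter-Möller matrix method, $n$D-systems, Krylov subspaces, lower bounds, complex critical values

## 1 Introduction

A real polynomial is called dominated if, up to a positive factor, it has the form $p=x_1^{2d}+\dots+x_n^{2d}+q$ with $\deg q<2d$. Its complex critical values are the eigenvalues of a matrix $A_p$ of size $N=(2d-1)^n$, see Möller and Stetter (1995) and Hanzon and Jibetean (2003). Bleylevens et al. (2007) evaluate $v\mapsto A_p^Tv$ by multidimensional recursions and let an Arnoldi or Jacobi-Davidson solver search for the smallest real eigenvalue. The cost is the price of one action times the number of actions. They optimize the first factor and measure the second, finding between 302 and 3040 actions in an example with $N=2401$. The present paper is about the second factor.

For general matrices much is known. Kuijlaars (2000) describes asymptotically which eigenvalues the Lanczos method finds; in an equally spaced spectrum the central ones come last. Nachtigal et al. (1992) give a perfectly conditioned linear system on which GMRES needs $N$ steps. Dereziński et al. (2026) obtain bounds of this order for all randomized linear solvers without access to the transpose, and Chen et al. (2026) derive lower bounds from polynomial approximation on a set containing the spectrum. These lower bounds rely on the freedom to choose the matrix. The matrix $A_p$ depends on only $(\log N)^{O(1)}$ parameters, so its spectrum cannot be prescribed, and the wanted eigenvalue has to come from a real minimizer. For this class, Graf and Townsend (2024) show that Stetter-Möller eigenproblems can be exponentially ill-conditioned. We know of no earlier lower bound on the number of actions.

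Sections 2–4 fix the setting. Section 5 shows that a Krylov method may need $(1-\eta)N$ actions to reach an accuracy depending only on $\eta$ and $d$. Note that $N$ actions produce the whole matrix. Section 6 shows that $N/n^{O(1)}$ actions may be needed even for an eigenproblem which is well-conditioned up to factors polynomial in $n$. Section 7 finds the exact exponential growth rate for weakly coupled random polynomials, and Section 8 gives a worked example. All these results concern solvers which have access to the action of $A_p^T$ only. Section 9 discusses what this leaves out.

## 2 Algebraic background

Fix $d\ge2$ and put $m=2d-1$, so that $N=m^n$. The letters $c,C$ denote positive constants which may change from line to line. They depend only on $d$, and in Section 7 also on the given distribution. Norms are Euclidean unless indicated, $\hat v=v/\|v\|$, and $T_r$ is the Chebyshev polynomial of degree $r$.

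The monomials $x^\alpha$ with $0\le\alpha_j<m$ form a basis of $\mathbb R[x]/\langle\partial_1p,\dots,\partial_np\rangle$. Let $A_p$ represent multiplication by $p$ in this basis, and write $A=A_p^T$. All polynomials to be minimized below have $N$ distinct complex critical points $\xi$ and a unique real global minimizer, with value $p_*$. Then
$$A=\sum_\xi p(\xi)\,v_\xi\ell_\xi .$$
Here $v_\xi=(\xi^\alpha)_\alpha$ is the Stetter vector, and the row $\ell_\xi$ holds the coefficients of the Lagrange polynomial of $\xi$. The $v_\xi$ are the columns of a matrix $V$ and the $\ell_\xi$ are the rows of $V^{-1}$. We put $\kappa=\|V\|\|V^{-1}\|$ and write $v_*,\ell_*$ for the vectors of the minimizer. If $p=\sum_j\varphi_j(x_j)$ is separable, then $V$ is the Kronecker product of the univariate matrices and the critical values add.

We shall need to prescribe univariate critical values. Part (b) of the next lemma is a real form of a theorem of Thom (1965).

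**Lemma 2.1** *(a) Let $\varphi$ be real and monic of degree $2d$, with distinct critical points. Let $b$ be a sufficiently small function on these points with $b(\bar z)=\overline{b(z)}$. Then there is a real $\psi$ of degree less than $m$, with coefficients $O_\varphi(\|b\|)$, such that the corresponding critical values of $\varphi+\psi$ are $\varphi(z)+b(z)$.*

*(b) Every conjugation-invariant set of $m$ complex numbers with exactly one real element is the set of critical values of a real monic polynomial of degree $2d$.*

**Proof.** The derivative of the critical value at $z$ in the direction $\psi$ is $\psi(z)$. So (a) follows from interpolation and the inverse function theorem.

The sets in (b) form a connected space. Consider those attained by $x^{2d}+\psi$ with $\deg\psi<m$. They include the critical values of $x^{2d}-2dx$, and by (a) they form an open subset. This subset is closed once we know that bounded critical values force bounded $\psi$. If they did not, rescaling $x$ would give a limit $x^{2d}+\psi_\infty$ with $\psi_\infty\ne0$ and all critical values zero. A polynomial of degree $2d$ with $r$ distinct zeros has $2d-r$ critical points among its zeros, counted with multiplicity. Hence $r=1$. As there is no term $x^{2d-1}$, this gives $\psi_\infty=0$, a contradiction. $\square$

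## 3 Iterative solution methods

For a real $N\times b$ matrix $G$ let
$$\mathcal K_k(G)=\Big\{\sum_{j=0}^kA^jGy_j: y_j\in\mathbb C^b\Big\}.$$
Started at a vector $g$, the Arnoldi method produces only vectors of $\mathcal K_k(g)$ during its first $k$ actions, whatever its restarts and extraction rule. The same holds for Jacobi-Davidson when the correction equation is treated by an unpreconditioned Krylov method and the inner actions are counted.

From now on $g$ and $G$ have independent standard real Gaussian entries, and
$$e_k=\operatorname{dist}(\hat v_*,\mathcal K_k(g))$$
is the sine of the best available angle. Put $g_\xi=\hat\ell_\xi g$. Then $\mathbb E|g_\xi|^2=1$. The real or the imaginary part of $g_\xi$ has variance at least $1/2$, so
$$\mathbb P(|g_\xi|\le t)\le Ct,\qquad \mathbb E|g_\xi|^{-1/2}\le C.\tag{1}$$

**Lemma 3.1** *Let $K\ge\|\ell_*\|\|v_*\|$. If $e_k\le1/(4K)$, then some polynomial $h$ of degree at most $k$ satisfies $|h(p_*)g_*|\ge1/(2K)$, and $|h(p(\xi))g_\xi|\le e_k$ at every other critical point.*

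**Proof.** There is a unit vector $u=h(A)g=a\hat v_*+w$ with $w\perp v_*$ and $\|w\|=e_k$. We have $\hat\ell_\xi u=h(p(\xi))g_\xi$. Now $\hat\ell_*\hat v_*\ge1/K$, while $\hat\ell_\xi\hat v_*=0$ at the other critical points. $\square$

**Definition 3.2** *The separation degree $k(p)$ is the least degree of a polynomial $h$ with $h(p_*)=1$ and $|h(p(\xi))|\le1/2$ at all other critical points. It is infinite if there is no such $h$.*

**Proposition 3.3** *With probability $1-O(1/N)$ the following hold for all $k$ and $0<\varepsilon<1$. If $e_k\le1/(4\kappa N^3)$, then $k\ge k(p)$. If $k\ge k(p)\lceil\log_2(\kappa N^4/\varepsilon)\rceil$, then $e_k\le\varepsilon$.*

**Proof.** With this probability $N^{-2}\le|g_\xi|\le N$ for all $\xi$. The first claim is then Lemma 3.1 with $K=\kappa$. For the second, take $h$ from Definition 3.2 and expand $h(A)^jg$ in eigenvectors. The term of the minimizer has norm at least $N^{-2}$, and the others have total norm at most $2^{-j}\kappa N^2$. $\square$

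## 4 Problem statement

If the eigenvalues are distinct, then $e_{N-1}=0$ almost surely. We ask three questions. (i) Does the structure of $A$ always allow substantially fewer actions? (ii) Does it do so at least when $p_*$ is well separated and $V$ is well-conditioned? (iii) How many actions are needed when the coefficients are random?

## 5 A sharp bound in the worst case

**Theorem 5.1** *For every $n$ there is a separable dominated polynomial with a single real stationary point and the following properties. The eigenvalues of $A$ are distinct, $p_*$ is the only real one, and $\|\ell_*\|\|v_*\|\le C$. For each $0\le k\le N-2$, with probability at least $0.99$,*
$$e_k\ge c\,(1-k/N)^2 .$$

**Proof.** By Lemma 2.1(b) choose $\varphi$ with critical values $ia$, for the integers $|a|\le d-1$. It has just one real critical point, which we translate to $0$. Put
$$p=\sum_{j=1}^n\rho_j^{2d}\,\varphi(x_j/\rho_j),\qquad \rho_j=m^{(j-1)/(2d)} .$$
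By the balanced expansion in base $m$, the eigenvalues are the numbers $it$ with $t$ an integer and $|t|\le M=(N-1)/2$. The minimizer is the origin, so $p_*=0$ and $\|v_*\|=1$. Its Lagrange polynomial is $\prod_jL(x_j/\rho_j)$ for a fixed $L$ with $L(0)=1$. Hence $\|\ell_*\|^2\le\prod_j(1+C\rho_j^{-2})\le K^2$, with $K$ independent of $n$.

Let $r$ be the largest odd integer with $4(r-1)\le N-2-k$. Then $r\ge(N-k)/9$. Define
$$Q(x)=\Big(\frac{M\,T_r(x/M)}{rx}\Big)^4,\qquad w_t=(-1)^t\,Q(t)\binom{2M}{M+t}\Big/\binom{2M}{M}.$$
If $\deg h\le k$, then $Q(x)h(ix)$ has degree less than $2M$, so its finite difference of order $2M$ vanishes. Thus $\sum_tw_th(it)=0$. Since $w_0=1$,
$$|h(0)|^{1/2}\le\sum_{t\ne0}|w_t|^{1/2}|h(it)|^{1/2}.\tag{2}$$
For odd $r$ we have $|T_r(x)|\le\min(1,r|x|)$ on $[-1,1]$. Therefore
$$\sum_{t\neq0}|w_t|^{1/2}\le2\int_0^\infty\min\Big(1,\frac{M^2}{r^2x^2}\Big)dx=\frac{4M}r\le\frac{18N}{N-k}.$$
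Write $g_t$ for the coefficient $g_\xi$ belonging to the eigenvalue $it$. By (1) and Markov's inequality, with probability at least $0.99$,
$$|g_0|\le C\quad\text{and}\quad\sum_{t\ne0}|w_t/g_t|^{1/2}\le \frac{CN}{N-k}.$$
If $e_k>1/(4K)$ we are done. Otherwise insert the polynomial of Lemma 3.1 into (2). This gives $c\le e_k^{1/2}N/(N-k)$. $\square$

Bleylevens et al. (2007, Section 5) ask whether it is better to work with $A_p^T$ or with the coordinate matrices $A_{x_j}^T$. In this example each coordinate matrix has a minimal polynomial of degree $m$. Their eigenvalues, and so the minimizer, are found with $nm$ actions in total. The choice of $A_p^T$ can thus be exponentially worse.

## 6 A well-conditioned example

In Theorem 5.1 the gap around $p_*$ is of order $1/N$ relative to the spectral radius. We now show that slow convergence does not depend on such a small gap.

**Theorem 6.1** *There is a constant $C_0$ such that for all large $n$ there is a non-empty open set of dominated polynomials, with coefficients $O(n)$, for which the following holds.*

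*(i) The eigenvalues of $A$ are distinct and $p_*$ is the only real one. Every other eigenvalue satisfies $n^{-C_0}\le|\lambda-p_*|\le C_0n$. Moreover $\kappa\le n$.*

*(ii) Let $b,k\ge1$ and $bk\le N/n^{C_0}$. With probability at least $1-e^{-n}$ over the $N\times b$ matrix $G$, every $u\in\mathcal K_k(G)$ satisfies*
$$|\hat v_*^{\,T}u|\le C_0\,n^{-1/d}\|u\|.\tag{3}$$

So the whole block Krylov space is almost orthogonal to the wanted vector. The idea is to place $p_*$ in a narrow channel between two long, densely filled rows of eigenvalues.

### 6.1 Polynomials on two parallel lines

**Lemma 6.2** *Let $H\ne0$ be a $\mathbb C^b$-valued polynomial of degree at most $k$, where $k\ge1$, and let $0<\gamma\le1/\log(24k)$. There is a point $w_0=x_0\pm i\gamma$ with $x_0\in(-2,2)$ such that*
$$\|H(0)\|\le2\|H(w_0)\|,\qquad\|H(w)\|\le e\|H(w_0)\|\quad\text{for }|w-w_0|\le\frac1{50k}.$$

**Proof.** Let $\mu$ be the maximum of $\|H\|$ on the two segments $[-1,1]\pm i\gamma$. The Bernstein-Walsh inequality for an interval gives, for either sign,
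$$\|H(w)\|\le\mu(1+2|w\mp i\gamma|)^k\le\mu e^{2k|w\mp i\gamma|}.\tag{4}$$
Consider the rectangle $|x|\le1$, $|y|\le\gamma$. The subharmonic function $\log(\|H\|/\mu)$ is at most $0$ on its long sides and at most $4k$ on its short sides. It is therefore bounded by the harmonic function
$$8k\cos(y/\gamma)\cosh(x/\gamma)/\cosh(1/\gamma).$$
At the origin this is at most $16ke^{-1/\gamma}<\log2$. Hence $\|H(0)\|\le2\mu$.

Put $W(x)=6k\max(|x|-1,0)^2$, and maximize $\|H(x\pm i\gamma)\|e^{-W(x)}$ over real $x$ and both signs. The maximum is at least $\mu$, whereas by (4) the values for $|x|\ge2$ are smaller than $\mu$. So it is attained at a point $w_0$ with $|x_0|<2$, and $\|H(w_0)\|\ge\mu$.

Let $a=W'(x_0)$. Then $|a|\le12k$, and $W(x_0+z)\le W(x_0)+az+6kz^2$ for real $z$. Consequently
$$F(z)=H(w_0+z)\,e^{-az-6kz^2}/\|H(w_0)\|$$
has norm at most $1$ on the real axis. By (4) it has norm at most $e^{24k}$ on the unit disc. In either half-disc the harmonic measure of the arc at $z$ is
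$$\frac2\pi\arctan\frac{2|\operatorname{Im}z|}{1-|z|^2},$$
which is at most $\frac32|z|$ for $|z|\le1/50$. For such $z$ we get $\log\|F(z)\|\le36k|z|$, and so $\|H(w_0+z)\|\le e^{50k|z|}\|H(w_0)\|$. $\square$

### 6.2 Construction of the polynomial

Let $D=\{-(d-1),\dots,d-1\}$. The *type* of a vector over $D$ records how often each digit occurs. A type is *symmetric* if each digit $a$ occurs as often as $-a$. Put $\theta=1/(8n^3)$.

**Lemma 6.3** *For large $n$ there are real weights $c_1,\dots,c_{n-4}$ with $\sum|c_j|\le1/n$, a symmetric type and a number $0<\delta\le n^C/N$ with the following property. The sums $\sum c_ja_j$ over the vectors $a\in D^{n-4}$ of that type include $\theta y$ for every $y\in\delta(\mathbb Z+\frac12)$ with $|y|\le4$.*

**Proof.** We use a covering argument in the manner of Erdős and Rényi (1965). Let $J=\lceil\log_2n^2\rceil$, and let $r$ be the largest multiple of $m$ not exceeding $n-4-4J$. Let $F\subset D^r$ consist of the vectors in which all digits occur equally often. Then $|F|\ge m^r/(r+1)^m\ge N/n^C$. Choose a prime $P\in[|F|/2,|F|]$.

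For uniformly random weights in $\{0,\dots,P-1\}^r$, two distinct vectors of $F$ have the same sum modulo $P$ with probability $1/P$. So some weights give at most $|F|+|F|^2/P\le2|F|^2/P$ ordered pairs with congruent sums. By Cauchy-Schwarz, the set $S$ of attained residues then has at least $P/2$ elements.

Append two coordinates with weights $(t,0)$ and digits $(1,-1)$ or $(-1,1)$. The type remains common to all vectors and symmetric, and $S$ becomes $(S+t)\cup(S-t)$. On average over $t\in\{0,\dots,P-1\}$, the density of the complement is squared. After $J$ well-chosen steps this density is below $1/P$. Every residue is then attained by an integer sum of modulus at most $dnP$.

Append $J$ more pairs, with $t=2^{l-1}P$ for $0\le l<J$. They can add any odd multiple of $P/2$ of modulus less than $2^{J-1}P$. Hence every element of $\mathbb Z+\frac12$ of modulus at most $P$ is attained. Give the remaining coordinates weight and digit $0$. The weights sum to at most $2n^2P$. Divide them by $2n^3P$ and put $\delta=4/P$. $\square$

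Let $\omega=e^{2\pi i/m}$. The polynomial $x^{2d}-2dx+m$ has critical points $\omega^a$ and critical values $m(1-\omega^a)$, for $a\in D$. For $j<n$, use Lemma 2.1(a) to perturb it to a polynomial $\varphi_j$ with critical values $m(1-\omega^a)+b_j(a)$, where
$$b_j(a)=ic_ja\quad(j\le n-4),\qquad b_{n-3}(a)=2\gamma\theta\cdot\mathbf 1_{a\ne0},\qquad b_{n-2}=b_{n-1}=0.$$
The number $\gamma\in[n^{-2},2n^{-2}]$ will be chosen below.

Extend each vector of the type in Lemma 6.3 by $(1,0,-1)$ or by $(0,1,-1)$. The extended vectors share a symmetric type. Therefore $X=\sum_{j<n}m(1-\omega^{a_j})$ is the same real number for all of them. The first $r$ coordinates contribute $mr$, so $cn\le X\le2mn$.

For the last variable we use
$$\chi(x)=2^{1-d}\big(T_d(2+x^2)-T_d(2)\big).$$
Its critical points are $0$ and $\pm i\sqrt{2-\cos(l\pi/d)}$, for $0<l<d$. Its value at $0$ is $0$, and its other critical values are negative. Choose $\rho>0$ so that the lowest critical value of $\varphi_n(x)=\rho^{2d}\chi(x/\rho)$ is $-X-\gamma\theta$. Then $\rho^{2d}$ is of order $n$. Finally put $p=\sum_{j=1}^n\varphi_j(x_j)$.

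### 6.3 Proof of Theorem 6.1

*The spectrum.* The polynomial $p$ has coefficients $O(n)$ and one real stationary point, with $p_*=0$. Its critical values are $O(n)$. Fix a critical point of $\varphi_n$ with the lowest value and combine it with the extended vectors. This gives two *rows* of eigenvalues,
$$p_*+i\theta\,(y\pm i\gamma),\qquad y\in\delta(\mathbb Z+\tfrac12),\quad|y|\le4.\tag{5}$$
For each of these we select one such critical point.

The real part of any eigenvalue has the form $Y+2\gamma\theta\nu-t(X+\gamma\theta)$. Here $Y\ge0$ takes at most $n^m$ values, $\nu\in\{0,1\}$, and $t$ lies in a fixed finite subset of $[0,1]$. If $t=0$, this real part is at least $c$, except at the minimizer. If $t>0$, it is an affine function of $\gamma$ whose slope has modulus at least $c\theta$. By excluding $O(n^m)$ short intervals we can choose $\gamma$ so that all these real parts have modulus at least $c\theta n^{-m-2}$.

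*The eigenvectors.* For $j<n$, the Vandermonde matrix of $\varphi_j$ divided by $\sqrt m$ is within $O(\|b_j\|)$ of a unitary matrix. The Kronecker product of these normalized matrices therefore has singular values $1+O(1/n)$. The last factor of $V$ is $\operatorname{diag}(1,\rho,\dots,\rho^{m-1})$ times a fixed invertible matrix. Hence $\kappa=O(\rho^{m-1})=o(n)$.

The selected critical points have the same last coordinate. So the matrix formed by their rows $\hat\ell_\xi$ has norm $1+O(1/n)<1.1$. In the last factor, the Stetter vector of $0$ is the first unit vector, and the Lagrange vector differs from it by $O(\rho^{-2})$ because $\chi$ is even. It follows that $\hat\ell_*\hat v_*=1-O(n^{-1}+\rho^{-4})$, and thus
$$\|\hat\ell_*-\hat v_*^{\,T}\|\le Cn^{-1/d}.\tag{6}$$

*Perturbation.* After enlarging constants, these properties persist in a neighbourhood of $p$, with the points in (5) displaced by less than $\theta\delta$. The discriminant of the characteristic polynomial of $A$ is a polynomial in the coefficients of $p$. By Theorem 5.1 it is not identically zero, so we may remove its zeros from the neighbourhood. Conjugate critical points then have distinct values, and $p_*$ is the only real eigenvalue. This proves (i).

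*The Gaussian event.* Put $L=n^2b$. By taking $C_0$ large we may assume that $2L\delta\le1/(2000k)$. A *window* consists of $L$ consecutive points of one row. Let $R$ be the $L\times N$ matrix of its vectors $\hat\ell_\xi$.

For a unit vector $y\in\mathbb C^b$, the function $G\mapsto\|RGy\|$ is $1.1$-Lipschitz and has mean square $L$. By Gaussian concentration, it differs from $\sqrt L$ by more than $\sqrt L/10$ with probability at most $2e^{-cL}$. Take a union bound over a $\frac1{10}$-net of at most $21^{2b}$ unit vectors and over at most $N$ windows. Apply concentration to $\|\hat\ell_*G\|$ as well. With probability at least $1-e^{-n}$ we obtain, for all windows and all $y$,
$$\tfrac12\sqrt L\,\|y\|\le\|RGy\|\le2\sqrt L\,\|y\|,\qquad\|\hat\ell_*G\|\le3\sqrt{nb}.\tag{7}$$

*The Krylov space.* Let $u=\sum_jA^jGy_j\ne0$ and put $H(w)=\sum_j(p_*+i\theta w)^jy_j$. Then
$$\hat\ell_\xi u=\hat\ell_\xi G\,H(w_\xi),\qquad w_\xi=(p(\xi)-p_*)/(i\theta).$$
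Since $\gamma\le2n^{-2}$ and $k\le N$, Lemma 6.2 applies. Expand $H(w)=\sum_jH_j(w-w_0)^j$. Cauchy's estimate gives $\|H_j\|\le e(50k)^j\|H_0\|$.

By (5), some window has all its points $w_\xi$ within $2L\delta$ of $w_0$. Let $Z$ be the diagonal matrix of the differences $w_\xi-w_0$, so that $50k\|Z\|\le1/40$. We have $Ru=\sum_jZ^jRGH_j$, and (7) gives
$$1.1\|u\|\ge\|Ru\|\ge\sqrt L\,\|H_0\|\Big(\frac12-2e\sum_{j\ge1}40^{-j}\Big)\ge\frac13\sqrt L\,\|H_0\|.$$
On the other hand,
$$|\hat\ell_*u|\le3\sqrt{nb}\,\|H(0)\|\le6\sqrt{nb}\,\|H_0\|.$$
Hence $|\hat\ell_*u|\le20n^{-1/2}\|u\|$. Together with (6) this proves (3). $\square$

### 6.4 Arbitrary black-box solvers

A *black-box solver* applies a matrix $B$ to $k$ adaptively chosen real vectors and returns a non-zero real vector $x$. It may know $p$, but it has to work in every orthonormal basis, that is, for $B=Q^TAQ$ with $Q$ orthogonal and unknown. The reductions below follow Nemirovski and Yudin (1983) in the deterministic case and Chewi et al. (2024) in the randomized case.

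**Corollary 6.4** *Let $p$ be as in Theorem 6.1 and let $k\ge1$.*

*(a) If the solver is deterministic and $2k\le N/n^{C_0}$, then there is a $Q$ for which $u=Qx$ satisfies (3).*

*(b) If the solver is randomized and $k(k+1)\le N/n^{C_0}$, then for Haar-distributed $Q$ the vector $u=Qx$ satisfies (3) with probability at least $1-e^{-n}$.*

**Proof.** We define $Q$ gradually, as an isometry on the span $S$ of the queries and answers so far. When a query $z$, or the output, lies outside $S$, extend $Q$ by choosing a new unit vector orthogonal to $QS$. When $AQz$ lies outside $QS$, extend $Q^{-1}$ in the same way in order to answer the query.

For (a), fix a cyclic vector $g$ such that (3) holds on $\mathcal K_{2k}(g)$. Choose the new vectors so that $QS$ is always a real Krylov space of $g$. At the end $\dim S\le2k+1$, so $Qx\in\mathcal K_{2k}(g)$.

For (b), note that given its restriction to $S$, a Haar matrix is a uniformly random isometry between the orthogonal complements. So $Q$ is generated by making every choice uniformly. At the $t$-th query use the normalized projection of a fresh Gaussian vector $g_t$ onto $(QS)^\perp$, and use $g_{k+1}$ for the output. By induction, $QS\subset\mathcal K_t([g_1,\dots,g_t])$ after $t$ answers. Thus $Qx\in\mathcal K_k(G)$ with $b=k+1$. $\square$

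## 7 The exponent for weakly coupled random polynomials

Let $\varphi=x^{2d}+t_mx^m+\dots+t_1x$, where $t\in\mathbb R^m$ has a continuous density with compact support. Assume that every polynomial in the support has distinct critical points $z_0,\dots,z_{m-1}$ and a unique real global minimizer $z_0$. Let $R_0$ bound all $|z_a|$. Define the *increments* $\beta_a=\varphi(z_a)-\varphi(z_0)$, and put
$$\Lambda(\tau)=\mathbb E\log\sum_{a=0}^{m-1}e^{-\tau\operatorname{Re}\beta_a},\qquad s=\inf_{\tau\in\mathbb R}\Lambda(\tau)\in[0,\log m].$$

Let $\varphi_1,\dots,\varphi_n$ be independent copies of $\varphi$. Let $\psi$ be any non-random real polynomial in $n$ variables, of degree less than $2d$, such that for all $j$
$$|\partial_j\psi(x)|\le\varepsilon_n:=(\log n)^{-2}\qquad(x\in\mathbb C^n,\ \|x\|_\infty\le R_0+2).$$
The coupling $\psi$ may be dense, and it may move critical values by amounts of order $n/(\log n)^2$.

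**Theorem 7.1** *Under these assumptions let $p=\sum_j\varphi_j(x_j)+\psi$. As $n\to\infty$, in probability,*
$$\frac1n\log k(p)\to s\qquad\text{and}\qquad\frac1n\log\min\{k\ge1:e_k\le e^{-n^2}\}\to s.$$
*Moreover, $s>0$ if and only if increments with negative real part and increments with positive real part both occur with positive probability.*

The last assertion is elementary. If both signs occur, then $\Lambda$ is positive and tends to infinity in both directions, so it attains a positive minimum. For the converse, note that real critical points other than $z_0$ have positive increments. If $z_a$ is not real, then $t\mapsto\beta_a$ is a submersion onto $\mathbb C$, because the image of its differential contains $z_a-z_0$ and $(z_a-z_0)^2$. Hence $\operatorname{Re}\beta_a\ne0$ almost surely for $a\ne0$. If only one sign occurs, $\Lambda$ therefore tends to $0$ in one direction.

### 7.1 A local estimate

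Write $D(z,r)$ for a closed disc and $\log^+=\max(\log,0)$.

**Lemma 7.2** *Let $h$ have degree at most $k$, where $k\ge1$. Suppose that $|h|\le1$ at distinct points $w_1,\dots,w_M\in D(z,r)$, where $M\ge2k$, and that*
$$\sum_{j\ne l}\big(r/|w_j-w_l|\big)^{1/2}\le BM^2,\qquad B\ge2.$$
*Then $\log^+|h(z)|\le(1-c/\log B)\max_{D(z,4r)}\log^+|h|$.*

**Proof.** Normalize to $z=0$ and $r=1/4$. Let $\mu$ be the maximum of $\log|h|$ on the unit disc. We may assume that $\mu>0$. Factoring out a Blaschke product gives
$$U:=\mu-\log|h|=U_0+\sum_a\Gamma(\cdot,a),\qquad\Gamma(w,a)=\log\Big|\frac{1-\bar aw}{w-a}\Big|.$$
Here $U_0\ge0$ is harmonic and $a$ runs over the zeros of $h$ in the open disc. For each zero discard a nearest point $w_j$. At least $M/2$ points remain.

By Harnack's inequality, $U_0$ and the terms with $|a|\ge1/2$ are at most three times as large at any $w_j$ as at $0$.

Now let $|a|<1/2$. If $j\ge2$ of the original points lie within distance $t$ of $a$, then $j(j-1)(8t)^{-1/2}\le BM^2$. So the $j$-th nearest point is at distance at least $(j/M)^4/(32B^2)$ from $a$. Since $\Gamma(w,a)\le\log(2/|w-a|)$, the average of $\Gamma(\cdot,a)$ over the remaining points is at most
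$$\frac2M\sum_{j=2}^M\big(\log(64B^2)+4\log(M/j)\big)\le C\log B.$$
On the other hand $\Gamma(0,a)\ge\log2$.

Thus the average of $U$ over the remaining points is at most $C\log B\cdot U(0)$. It is also at least $\mu$. Hence $U(0)\ge c\mu/\log B$. $\square$

### 7.2 The distribution of the critical values

The next lemma is deterministic. It holds uniformly when all $\varphi_j$ lie in a small compact neighbourhood of the support.

**Lemma 7.3** *For large $n$ the critical points of $p$ are $N$ distinct points $\xi_\sigma$, indexed by $\sigma\in\{0,\dots,m-1\}^n$, with $|\xi_{\sigma,j}-z_{j,\sigma_j}|\le C\varepsilon_n$. The unique global minimizer is $\xi_0$. Put $\lambda_\sigma=p(\xi_\sigma)-p_*$. If $\sigma'$ and $\sigma$ differ only in coordinate $j$, then*
$$\lambda_{\sigma'}-\lambda_\sigma=\beta_{j,\sigma'_j}-\beta_{j,\sigma_j}+O(\varepsilon_n).\tag{8}$$

**Proof.** By Cauchy's estimate, the Hessian of $\psi$ has absolute row sums at most $\varepsilon_n$ for $\|x\|_\infty\le R_0+1$. By symmetry the same holds for its column sums.

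Invert $\varphi_j'$ near $z_{j,\sigma_j}$. For $0\le y\le1$, the system $\varphi_j'(x_j)=-y\,\partial_j\psi(x)$ becomes a fixed point equation for a contraction in the maximum norm. Its solution $\xi_\sigma(y)$ lies within $C\varepsilon_n$ of $(z_{j,\sigma_j})_j$. It is real exactly when that point is real.

For $\sigma,\sigma'$ as in the statement, the column sums give
$$\|\xi_{\sigma'}(y)-\xi_\sigma(y)\|_1\le C+C\varepsilon_n\|\xi_{\sigma'}(y)-\xi_\sigma(y)\|_1 .$$
So this norm is bounded, and $\psi(\xi_{\sigma'}(y))-\psi(\xi_\sigma(y))=O(\varepsilon_n)$. The derivative of the critical value with respect to $y$ is $\psi(\xi_\sigma(y))$. Integration gives (8). The increments of real critical points other than $z_0$ are at least $c$, so (8) also identifies the minimizer. $\square$

Partition $\mathbb R^m$ into cubes of side $n^{-2}$, and label the critical points continuously on each cube meeting the support. Let $\mathcal Q$ be the list of cubes containing $\varphi_1,\dots,\varphi_n$. The derivative of $\lambda_\sigma$ with respect to any coefficient of any $\varphi_j$ is bounded. Hence $\mathcal Q$ determines every $\lambda_\sigma$ up to $O(1/n)$.

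**Lemma 7.4** *With probability $1-o(1)$ the list $\mathcal Q$ is such that, for all $\sigma\ne\sigma'$ and $y>0$,*
$$\mathbb P\big(|\lambda_\sigma-\lambda_{\sigma'}|\le y\mid\mathcal Q\big)\le Cn^4y .$$

**Proof.** Cubes of probability below $n^{-2m-2}$ have total probability $O(n^{-2})$. So with probability $1-O(1/n)$ none of them occurs, and all conditional densities are at most $Cn^{2m+2}$.

Choose $j$ with $\sigma_j\ne\sigma'_j$. The derivative of $\lambda_\sigma-\lambda_{\sigma'}$ with respect to the linear coefficient of $\varphi_j$ is $\xi_{\sigma,j}-\xi_{\sigma',j}$. On the cubes this stays within $o(1)$ of a fixed number of modulus at least $c$. When the other coefficients are fixed, the event therefore confines this coefficient to a set of length at most $Cy$. Integrating over the other $m-1$ coefficients of $\varphi_j$ gives the bound. $\square$

**Lemma 7.5** *Let $0<\eta<s$. There is a constant $c_\eta>0$ such that, with probability $1-o(1)$, every disc $D(z,C\varepsilon_n)$ with $|z|\le c_\eta n$ contains $\lambda_\sigma$ for at least $e^{(s-\eta)n}$ indices $\sigma\ne0$.*

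**Proof.** Choose $\alpha>0$ with $(1-2\alpha)s>s-\eta$. Split the coordinates into groups $I_1,I_2,I_3$, the last two of size $\lfloor\alpha n\rfloor$. The first group supplies many indices, the second steers their values towards $z$, and the third makes a fine adjustment.

Let $\tau$ minimize $\Lambda$. For $j\in I_1$ draw $\sigma_j$ independently, with probabilities proportional to $e^{-\tau\operatorname{Re}\beta_{j,a}}$. Averaged over $\varphi_j$ as well, $\beta_{j,\sigma_j}$ has mean zero, because $\Lambda'(\tau)=0$ and conjugate increments have equal weights. The negative logarithm of the probability of the drawn digit has mean $\Lambda(\tau)=s$. By the law of large numbers and Fubini's theorem, with probability $1-o(1)$ at least half of the mass lies on patterns which have probability $e^{-(s+o(1))|I_1|}$ and increment sum $o(n)$. There are then at least $e^{(s-\eta)n}$ non-zero patterns of this kind. Extend them by zeros. By (8) they satisfy $\lambda_\sigma=o(n)$.

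Since $s>0$, the possible increments include one with positive real part and a non-real conjugate pair with negative real part. These, with their conjugates, contain $0$ in the interior of their convex hull. So there are four small discs, each containing an increment with positive probability, such that in every direction one of them has component at least $c$ throughout. With probability $1-o(1)$, the group $I_2$ contains four disjoint sets of at least $c\alpha n$ coordinates, having increments in the respective discs.

As long as $\lambda_\sigma$ is farther than a suitable constant $C_1$ from a target, (8) allows us to reduce the distance by $c/2$, by switching one unused coordinate from $0$. For small $c_\eta$ we can in this way come within $C_1$ of any target of modulus at most $2c_\eta n$.

The submersion property and the continuity of the density give a disc $D(\zeta,r_0)$ with the following property. Each of its points has an increment within $\varepsilon_n/2$ with probability at least $c\varepsilon_n^2$. Put $J=\lceil C_1/r_0\rceil$ and take a union bound over a net of $O(\varepsilon_n^{-2})$ points. With probability $1-o(1)$, every point of this disc is within $\varepsilon_n$ of increments of $J$ different coordinates in $I_3$.

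Now steer $\lambda_\sigma$ to within $C_1$ of $z-J\zeta$. Then $(z-\lambda_\sigma)/J\in D(\zeta,r_0)$, so $J$ switches in $I_3$ bring $\lambda_\sigma$ within $C\varepsilon_n$ of $z$. Different patterns on $I_1$ give different indices. $\square$

### 7.3 Proof of Theorem 7.1

*Lower bound.* As $k(p)\ge1$, we may assume that $s>0$. Fix $\eta\in(0,s)$ and put $M=\lceil e^{(s-\eta)n}\rceil$. Take an $\varepsilon_n$-net of $D(0,c_\eta n)$ with at most $n^3$ points.

With probability $1-o(1)$, the cubes $\mathcal Q$ satisfy Lemma 7.4 and contain a realization satisfying Lemma 7.5. Using one such realization, chosen as a function of $\mathcal Q$, assign $M$ non-zero indices to each net point. For every realization in $\mathcal Q$, their values lie within $C\varepsilon_n$ of that point.

By Lemma 7.4, the conditional mean of $|\lambda_\sigma-\lambda_{\sigma'}|^{-1/2}$ is at most $Cn^2$. By Markov's inequality, with probability $1-O(1/n)$ all the assigned sets satisfy
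$$\sum_{\sigma\ne\sigma'}|\lambda_\sigma-\lambda_{\sigma'}|^{-1/2}\le n^6M^2.\tag{9}$$

Suppose that $k(p)\le M/2$. Then some $h$ of degree $k\le M/2$ has $h(0)=2$ and $|h(\lambda_\sigma)|\le1$ for all $\sigma\ne0$. Put $f(y)=\max_{|z|\le y}\log^+|h(z)|$. By (9) the points of an assigned set are $(n^6M^2)^{-2}$-separated. Lagrange interpolation at $k+1$ of them gives $f(c_\eta n)\le Cnk$.

Lemma 7.2 applies at every point of $D(0,c_\eta n)$, with $r=C\varepsilon_n\le1$ and $B=n^6$. So
$$f(y)\le(1-c/\log n)\,f(y+4r)\qquad(0\le y\le c_\eta n).$$
Iterating $\lfloor c_\eta n/(4r)\rfloor$ times yields
$$\log2=f(0)\le CnN\exp(-c\,c_\eta\,n\log n),$$
which is false for large $n$. Hence $k(p)>M/2$.

*Upper bound.* Fix $\eta>0$ and $\tau\ne0$ with $\Lambda(\tau)\le s+\eta$. We treat $\tau>0$; otherwise replace each $\lambda_\sigma$ by its negative. Let $E$ be the set of $\sigma\ne0$ with $\operatorname{Re}\lambda_\sigma\le1$. By (8) and the law of large numbers, with probability $1-o(1)$,
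$$|E|\le e^{\tau+C\tau n\varepsilon_n}\prod_j\sum_ae^{-\tau\operatorname{Re}\beta_{j,a}}\le e^{(s+2\eta)n}.$$
By (8) and Lemma 7.4 we may also assume that $N^{-2}\le|\lambda_\sigma|\le T:=Cn$ for all $\sigma\ne0$. Consider
$$h(z)=(1-z/T^2)^J\prod_{\sigma\in E}(1-z/\lambda_\sigma).$$
It equals $1$ at $0$ and vanishes at the values indexed by $E$. At the remaining values, each factor of the product has modulus at most $e^{Cn}$, while $|1-z/T^2|^2\le1-T^{-2}$. So $J=O(n^3(|E|+1))$ makes $|h|\le1/2$ there. This proves the first limit.

*The number of actions.* By Proposition 3.3, the second limit follows once we show that $\kappa\le n^{Cn}$. Clearly $\|v_\xi\|\le C^n$.

To bound $\ell_\xi$ we use the classical Bezoutian formula. Write $\partial_jp=\sum_lB_{jl}(x)(x_l-\xi_l)$. By Cauchy's estimate for the coefficients of $\partial_j\psi$, we can take each $B_{jl}$ of degree less than $m$ and with absolute coefficient sum at most $n^C$. The polynomial $\det(B_{jl})$ vanishes at the other critical points. At $\xi$ it equals the Hessian determinant, whose modulus is at least $c^n$ by diagonal dominance.

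This polynomial has degree less than $nm$ and coefficient sum at most $n^{Cn}$. One round of reduction by the first order conditions lowers the degree of its unreduced part and multiplies the coefficient sum by at most $n^C$. After at most $nm$ rounds we obtain $\|\ell_\xi\|\le n^{Cn}$. $\square$

## 8 A worked example

Let $d=2$ and $\cos\vartheta=\frac12\sqrt{3-\sqrt3}$. The quartic
$$\varphi(x)=x^4-\tfrac83\cos\vartheta\;x^3+2x^2$$
is strictly convex, because $\varphi''$ has discriminant $64(3-\sqrt3)-192<0$. Its critical points are $0$ and $e^{\pm i\vartheta}$, and
$$\varphi(e^{i\vartheta})=\tfrac13\big(2e^{2i\vartheta}-e^{4i\vartheta}\big).$$
Since $\cos2\vartheta=(1-\sqrt3)/2$, this value is purely imaginary. The critical values are thus $0$ and approximately $\pm0.847\,i$. A common factor in the eigenvalues does not affect the proof of Theorem 5.1, which therefore applies to
$$p=\sum_{j=1}^n\Big(x_j^4-\tfrac43\sqrt{3-\sqrt3}\;3^{(j-1)/4}x_j^3+2\cdot3^{(j-1)/2}x_j^2\Big).$$
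This polynomial is separable and strictly convex, with its minimum at the origin. Yet for large $n$, after $0.99\cdot3^n$ actions the error is still bounded below by a constant independent of $n$, with probability at least $0.99$.

The geometric scaling is not essential to the exponential cost. Draw the $\varphi_j$ independently from a small neighbourhood of $\varphi$. There $\operatorname{Re}\beta_1=\operatorname{Re}\beta_2$ takes both signs, so the density can be chosen with $\mathbb E\operatorname{Re}\beta_1=0$. Then $\Lambda'(0)=0$, and by convexity $s=\log3$. By Theorem 7.1, reaching accuracy $e^{-n^2}$ takes $N^{1-o(1)}$ actions with probability tending to one, for every admissible coupling.

## 9 Conclusions and Discussion

Each action returns $N$ numbers. However well the recursions are organized, the unpreconditioned approach therefore costs at least of order $N^2$ operations in the worst case. It costs at least $N^2/n^{O(1)}$ on an open set of well-conditioned instances. The hard polynomials are easy to minimize by other means. The obstruction lies in the complex critical values around the minimum, which are irrelevant to the real optimization problem.

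The bounds concern the eigenvector, from which the minimizer is read off. They do not exclude estimating $p_*$ alone more cheaply. They do apply to stopping rules based on residuals. In Theorem 6.1 the non-zero singular values of $A-p_*I$ are at least $n^{-C}$, so (3) forces $\|(A-p_*I)u\|\ge n^{-C}\|u\|$.

Solvers with more information are not covered. This includes preconditioners, such as the diagonal one tried by Bleylevens et al. (2007), and any use of the structure of Stetter vectors. It also includes the joint use of $A_p^T$ and $A_{x_j}^T$ proposed by Bleylevens et al. (2013). Additional access can make an exponential difference. In Theorem 6.1 the non-zero eigenvalues of $(A-p_*I)^T(A-p_*I)$ lie between $n^{-C}$ and $n^C$. Given $p_*$ and the actions of both $A$ and $A^T$, a shifted power method thus finds $v_*$ to any fixed accuracy in $n^{O(1)}$ steps.

Two questions remain open here. For arbitrary randomized solvers we have proved only the square root of the deterministic bound. Also, Theorem 7.1 does not cover dense random polynomials with strong coupling.
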